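\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\vQ}{\tilde{\bm{Q}}}
\newcommand{\conv}{\operatorname{conv}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Throughput-Optimality\\ of Universal Max-Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinha and Modiano proved that their Universal Max-Weight (UMW) policy is throughput-optimal for any mix of unicast, broadcast, multicast and anycast traffic with bounded i.i.d.\ arrivals in a wireless network. We give a short, self-contained proof that compares UMW directly with an arbitrary competing policy on one arrival sequence. A summation by parts shows that the virtual queues of UMW grow sublinearly whenever the competitor's backlog does. A pigeonhole argument then transfers this to the physical queues. The proof needs no description of the capacity region, no auxiliary randomized policy and no stochastic stability theorem. It also gives more: starting from an empty network, on every arrival sequence with boundedly many packets per slot, UMW has sublinear backlog if any policy does. In particular, the theorem holds on the boundary of the capacity region as well as in its interior.
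\end{abstract}

\section{Introduction}\label{intro}
In the \emph{Generalized Network Flow} problem, a multi-hop network must carry each packet to one node (unicast), to every node (broadcast), to a given set of nodes (multicast), or to any member of a given set (anycast). Sinha and Modiano \cite{umw} solved all four cases with one policy, \textbf{UMW}. It keeps a counter, or \emph{virtual queue}, for each link, and uses the counters as weights for routing and link activation. Packets competing for a link are served by the Extended Nearest To Origin rule (\textbf{ENTO}). Their main result \cite[Theorem~4]{umw} is that this policy is throughput-optimal under bounded i.i.d.\ arrivals. The purpose of this paper is to simplify its proof.

We first review the existing argument and the work on which ours draws.

The \textbf{original proof} has five stages. (i)~Supportable rates are decomposed into flows along routes, with the supporting policy taken to be stationary and ergodic. (ii)~A randomized policy is built from these flows, and a drift comparison with it gives strong stability of the virtual queues. (iii)~A second queueing recursion and a theorem of Neely \cite[Theorem~2.8]{neely-book} turn this into almost sure rate stability. (iv)~The Skorokhod representation yields a bound on the load of each link over every time interval. (v)~Gamarnik's busy-period analysis \cite{gamarnik} is extended to bound the physical queues.

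\textbf{Later proofs} known to us keep this outline. For point-to-multipoint broadcast, \cite{p2mp} uses a theorem of Hajek to obtain a sharper, logarithmic bound, and then proceeds through (iv) and (v). The extensions to service chains \cite{ucnc} and, recently, to service DAGs \cite{dag} also start from a flow description of the capacity region and pass through strong stability of the virtual queues.

\textbf{Sample-path comparisons} are well established in adversarial models. They have been used for congestion-weighted source routing \cite{afgz} and for Max-Weight and related policies \cite{neely-universal,lja}, with feasibility imposed over windows of time. Closest to us are Liang and Modiano \cite{lm-num,lm-regret}, who compare such policies with a non-causal oracle. In \cite{lm-num} they show that queues are sublinear when the oracle's peak backlog is sublinear, by a reduction to a window model. Our Lemma~\ref{parts} is a statement of this type, proved without windows. We also keep two classical ingredients of \cite{umw}: the quadratic Lyapunov function, used for Max-Weight by Tassiulas and Ephremides \cite{te}, and the induction on hop count from \cite{gamarnik}.

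Our proof consists of two deterministic implications:
\begin{enumerate}
\item \textbf{From a competitor to the virtual queues.} We count, link by link, the transmissions that a competing policy has yet to make. In every slot, the increment of this vector bounds the linear term in the drift of UMW. Summing by parts then replaces stages (i)--(iii).
\item \textbf{From the virtual to the physical queues.} We count the packets that still have to cross a link, \emph{including those that have not reached it}. This count receives no more arrivals than the virtual queue of the link, so the two can be compared slot by slot. This replaces stages (iv) and (v).
\end{enumerate}
The only outside result needed for the main theorem is the strong law of large numbers (SLLN). The capacity region of \cite{umw} is recovered afterwards as a consequence. Strong stability of the virtual queues, an intermediate result there, is neither used nor reproved.

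Section~\ref{model} sets out the model and Section~\ref{policy} recalls the policy. Sections~\ref{virtual} and~\ref{physical} contain the whole proof of the main result, Theorem~\ref{main}. Section~\ref{conclusion} concludes, and the Appendix derives the capacity region.

\section{System Model and Problem Formulation}\label{model}
We use the model of \cite{umw}.

\subsection{Network Model}
The network is a graph $\mathcal{G}(V,E)$ with $n$ nodes and $m$ links. In each slot $t=0,1,\ldots$ an activation vector is chosen from an arbitrary nonempty set $\mathcal{M}\subseteq\{0,1\}^E$. An active link can carry one packet in that slot. The network starts empty, and state variables at time $t$ are read just before the arrivals of slot $t$. Whether a packet may leave its source in its arrival slot makes no difference below.

\subsection{Traffic Model}
Each class $c$ in a finite set $\mathcal{C}$ has a source and a set of destinations. A packet is \emph{delivered} once all its destinations have received it, or, for anycast, once one of them has. Let $A^{(c)}(t)$ be the number of class $c$ arrivals in slot $t$, and let $A^{(c)}(0,t)=\sum_{\tau<t}A^{(c)}(\tau)$. Throughout, arrivals are \emph{bounded}: $\sum_c A^{(c)}(t)\le A_{\max}$ for a constant $A_{\max}\geq 1$. In the \emph{i.i.d.\ model}, the arrival vectors of different slots are also independent and identically distributed, with mean $\bm{\lambda}=(\lambda^{(c)})$.

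\subsection{Policy-Space}
An admissible policy $\pi$ chooses an activation $\bm{\mu}^\pi(t)\in\mathcal{M}$ in each slot, and copies and forwards packets over the active links. It may randomize and may know the future. Let $R^{(c),\pi}(t)$ be the number of distinct class $c$ packets it delivers before slot $t$. Its \emph{backlog} is the number of undelivered packets,
\[
N^\pi(t)=\sum_{c}\big(A^{(c)}(0,t)-R^{(c),\pi}(t)\big).
\]
\begin{definition}
In the i.i.d.\ model, $\pi$ \emph{supports} $\bm{\lambda}$ if $\liminf_{t} R^{(c),\pi}(t)/t=\lambda^{(c)}$ for all $c$, w.p.~1. The \emph{capacity region} $\bm{\Lambda}$ is the set of rates that some policy supports. A policy is \emph{throughput-optimal} if it supports every rate in the interior of $\bm{\Lambda}$.
\end{definition}
Each term of $N^\pi(t)$ is non-negative, and $A^{(c)}(0,t)/t\to\lambda^{(c)}$ w.p.~1 by the SLLN. Hence
\begin{equation}\label{support}
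\pi \text{ supports } \bm{\lambda}\iff N^\pi(t)=o(t)\ \text{ w.p.~1}.
\end{equation}

\subsection{Admissible Routes}
A \emph{route} of class $c$ is a tree rooted at the source that reaches all the destinations (for anycast, one of them). These are the paths, spanning trees or Steiner trees of the class, according to its type. The set $\mathcal{T}^{(c)}$ of routes is assumed nonempty, as it must be for UMW to be defined. We identify a route with its indicator vector in $\{0,1\}^E$.

Under any policy, \emph{the links that a packet has crossed by the time of its delivery contain a route}. To find one, trace back from each destination reached to the source, using at every node a link over which the packet first arrived there.

\subsection{The Capacity Region}
Let $\overline{\bm{\Lambda}}$ be the set of $\bm{\lambda}\geq \bm{0}$ such that, coordinatewise,
\begin{equation}\label{flow}
\sum_c\lambda^{(c)}\bm{y}^{(c)}\le\overline{\bm{\mu}}
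\end{equation}
for some $\bm{y}^{(c)}\in\conv(\mathcal{T}^{(c)})$ and $\overline{\bm{\mu}}\in\conv(\mathcal{M})$. This is the flow region of \cite{umw}, with $\bm{y}^{(c)}$ describing how class $c$ is split among its routes.
\begin{framed}
\begin{theorem}\label{capacity}
For any bounded i.i.d.\ arrivals with mean $\bm{\lambda}$, the following are equivalent:
(i)~some policy supports $\bm{\lambda}$;
(ii)~$\bm{\lambda}\in\overline{\bm{\Lambda}}$;
(iii)~UMW supports $\bm{\lambda}$, and its physical queues are $o(t)$ w.p.~1.
\end{theorem}
\end{framed}
Thus $\bm{\Lambda}=\overline{\bm{\Lambda}}$, and only the mean of the arrival law matters. The proof is in the Appendix. Theorem~\ref{capacity} is not used in proving the main result.

\section{Overview of the UMW Policy}\label{policy}
Symbols without the superscript $\pi$ refer to UMW. The policy stores a vector $\vQ(t)\in\mathbb{Z}_+^E$ of virtual queues, with $\vQ(0)=\bm{0}$. In slot $t$ it does the following, breaking ties arbitrarily.
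\begin{framed}
\begin{enumerate}
\item \textsc{Routing.} Each new class $c$ packet gets a route $T\in\mathcal{T}^{(c)}$ minimizing $\vQ(t)\cdot T$. Let $A_e(t)$ be the number of new packets whose route contains $e$, and let $\bm{A}(t)=(A_e(t))_{e\in E}$.
\item \textsc{Activation.} It selects $\bm{\mu}(t)\in\mathcal{M}$ maximizing $\vQ(t)\cdot\bm{\mu}(t)$.
\item \textsc{Forwarding (ENTO).} The \emph{depth} of $e$ in a route is the number of links from the source up to and including $e$. A copy of a packet joins the physical queue of a link $e$ on its route once the packet has crossed all links preceding $e$. Each active link $e$ with a nonempty queue sends a waiting packet for which the depth of $e$ is smallest.
\item \textsc{Update.} Coordinatewise,
\begin{equation}\label{lindley}
\vQ(t+1)=\big(\vQ(t)+\bm{A}(t)-\bm{\mu}(t)\big)^+.
\end{equation}
\end{enumerate}
\end{framed}
We write $Q_e(t)$ for the length of the physical queue of $e$, and $\|\cdot\|$ for the Euclidean norm. We will twice use the fact that, for a non-negative sequence $f$,
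\begin{equation}\label{runmax}
f(t)=o(t)\ \Longrightarrow\ \max_{\tau\le t}f(\tau)=o(t).
\end{equation}
It holds because for each $\epsilon>0$ there is a $C$ with $f(\tau)\le\epsilon\tau+C$ for all $\tau$.

\section{Stability of the Virtual Queues}\label{virtual}
Fix a bounded arrival sequence. Nothing in this section is random.

\subsection{Summing the Drift by Parts}
The virtual queues change by a bounded amount per slot. So even a drift term that is often large and positive adds up to little, provided it is controlled by the increments of a sublinear sequence.
\begin{framed}
\begin{lemma}\label{parts}
Suppose that vectors $\bm{Z}(t)\in\mathbb{R}^E$ satisfy $\|\bm{Z}(t)\|=o(t)$ and, for all $t$,
\begin{equation}\label{compare}
\vQ(t)\cdot\big(\bm{A}(t)-\bm{\mu}(t)\big)\le\vQ(t)\cdot\big(\bm{Z}(t+1)-\bm{Z}(t)\big).
\end{equation}
Then $\|\vQ(t)\|=o(t)$.
\end{lemma}
\end{framed}
\begin{proof}
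Let $K=\sqrt{m}\,A_{\max}$ and $\bm{D}(\tau)=\vQ(\tau+1)-\vQ(\tau)$. By \eqref{lindley}, $\|\bm{D}(\tau)\|\le\|\bm{A}(\tau)-\bm{\mu}(\tau)\|\le K$. Squaring \eqref{lindley} and using \eqref{compare},
\begin{multline*}
\|\vQ(\tau+1)\|^2-\|\vQ(\tau)\|^2\\
\le K^2+2\,\vQ(\tau)\cdot\big(\bm{Z}(\tau+1)-\bm{Z}(\tau)\big).
\end{multline*}
Add these inequalities over $\tau<t$, and sum by parts using $\vQ(0)=\bm{0}$:
\begin{align*}
\|\vQ(t)\|^2&\le K^2t+2\sum_{\tau<t}\bm{D}(\tau)\cdot\big(\bm{Z}(t)-\bm{Z}(\tau+1)\big)\\
&\le K^2t+4Kt\max_{\tau\le t}\|\bm{Z}(\tau)\|.
\end{align*}
By \eqref{runmax}, this is $o(t^2)$.
\end{proof}

\subsection{Comparison with an Arbitrary Policy}
The unfinished work of any competitor can serve as $\bm{Z}$.
\begin{framed}
\begin{theorem}\label{vthm}
If some admissible policy $\pi$ has $N^\pi(t)=o(t)$ on the given arrival sequence, then $\|\vQ(t)\|=o(t)$.
\end{theorem}
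\end{framed}
\begin{proof}
Give every packet a \emph{reference route}. If $\pi$ eventually delivers the packet, take a route among the links it has crossed by then. Otherwise take any route of its class. Let $A^\pi_e(t)$ be the number of arrivals in slot $t$ whose reference route contains $e$.

Let $Z_e(t)$ count the packets that arrived before slot $t$, have $e$ in their reference route, and have not yet crossed $e$ under $\pi$. No delivered packet is counted, so $0\le Z_e(t)\le N^\pi(t)=o(t)$. During slot $t$, the count gains $A^\pi_e(t)$ packets and loses at most $\mu^\pi_e(t)$.

Now UMW picks the routes of least weight and the activation of greatest weight, and $\vQ(t)\geq\bm{0}$. Therefore
\begin{align*}
\vQ(t)\cdot\big(\bm{A}(t)-\bm{\mu}(t)\big)
&\le\vQ(t)\cdot\big(\bm{A}^\pi(t)-\bm{\mu}^\pi(t)\big)\\
&\le\vQ(t)\cdot\big(\bm{Z}(t+1)-\bm{Z}(t)\big),
\end{align*}
and Lemma~\ref{parts} applies.
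\end{proof}
The reference routes depend on the future of the sample path. This is harmless, since no expectation is taken.

\section{Optimality in the Physical Network}\label{physical}
We continue on a fixed arrival sequence. The idea is that a link can fall further behind its virtual queue only when the packets it needs are all held up at smaller depths.
\begin{framed}
\begin{theorem}\label{pthm}
If $\|\vQ(t)\|=o(t)$, then $N(t)=o(t)$ and $\sum_e Q_e(t)=o(t)$.
\end{theorem}
\end{framed}
\begin{proof}
Let $N_k(t)$ count the packets that arrived before slot $t$ and still have to cross some link of depth at most $k$ on their route. Depths lie between $1$ and $n-1$, so $N_0(t)=0$, while $N(t)$ and each $Q_e(t)$ are at most $N_{n-1}(t)$. By \eqref{runmax} and induction on $k$, it suffices to prove that, for $k\geq1$,
\begin{equation}\label{layers}
N_k(t)\le\sum_e\tilde{Q}_e(t)+m\Big(1+\max_{\tau\le t}N_{k-1}(\tau)\Big).
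\end{equation}

Fix $k$. Let $Y_e(t)$ count the packets that arrived before slot $t$, have $e$ at depth at most $k$ on their route, and have not yet crossed $e$. Consider the gap $G_e(t)=Y_e(t)-\tilde{Q}_e(t)$. In slot $t$, the count $Y_e$ gains at most $A_e(t)$ packets, whereas $\tilde{Q}_e$ changes by at least $A_e(t)-\mu_e(t)$. So $G_e(t+1)\le G_e(t)+\mu_e(t)$.

\emph{Case I: $Y_e(t)\le N_{k-1}(t)$.} Then
\[
G_e(t+1)\le Y_e(t)+1\le N_{k-1}(t)+1 .
\]

\emph{Case II: $Y_e(t)>N_{k-1}(t)$.} Some packet is counted by $Y_e(t)$ but not by $N_{k-1}(t)$. It has crossed every link of depth less than $k$ on its route, so it is waiting at $e$. If $e$ is active, ENTO therefore sends a packet for which $e$ has depth at most $k$. Thus $Y_e(t+1)\le Y_e(t)+A_e(t)-\mu_e(t)$, and
\[
G_e(t+1)\le G_e(t).
\]

Since $G_e(0)=0$, the two cases give $G_e(t)\le1+\max_{\tau\le t}N_{k-1}(\tau)$ for all $t$. Summing over $e$ and using $N_k(t)\le\sum_eY_e(t)$ proves \eqref{layers}.
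\end{proof}

The main result follows. Its part (b) contains the theorem of Sinha and Modiano.
\begin{framed}
\begin{theorem}\label{main}
Let the network start empty, and let arrivals be bounded.
\begin{enumerate}
\item[(a)] On any arrival sequence for which some admissible policy has backlog $o(t)$, the backlog and the physical queues of UMW are $o(t)$.
\item[(b)] In the i.i.d.\ model, if some admissible policy supports $\bm{\lambda}$, then under UMW, w.p.~1,
\[
\frac{R^{(c)}(t)}{t}\to\lambda^{(c)}\ \ \forall c\in\mathcal{C},\qquad\frac{\sum_eQ_e(t)}{t}\to0 .
\]
In particular, UMW is throughput-optimal.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{proof}
Part (a) is Theorem~\ref{vthm} followed by Theorem~\ref{pthm}. For (b), run UMW and a supporting policy $\pi$ on the same arrivals. By \eqref{support}, $N^\pi(t)=o(t)$ w.p.~1, so (a) applies on almost every sample path. Finally, $0\le A^{(c)}(0,t)-R^{(c)}(t)\le N(t)=o(t)$, and the SLLN gives $R^{(c)}(t)/t\to\lambda^{(c)}$.
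\end{proof}

\section{Conclusion}\label{conclusion}
Under bounded arrivals, the optimality of UMW is a property of each sample path: a sublinear backlog under any policy forces sublinear virtual queues, and these force a sublinear backlog under UMW. The activations of the two policies are compared only within a slot. Hence Theorem~\ref{main}(a) and its proof remain valid when $\mathcal{M}$ varies with time, provided both policies face the same sequence of activation sets. The argument concerns throughput and gives no bound on mean delay. It also does not settle the question, raised in \cite{umw}, of whether physical queue lengths can replace the virtual ones as weights.

\appendix[Proof of Theorem~\ref{capacity}]
Clearly (iii) implies (i).

\emph{(i) implies (ii).} By \eqref{support} and Theorem~\ref{vthm}, there is a sample path on which the SLLN holds and $\|\vQ(t)\|=o(t)$. On this path, let $\bm{y}^{(c)}(t)$ be the average of the routes that UMW gave to class $c$ packets before slot $t$, or any route if there were none. Let $\overline{\bm{\mu}}(t)$ be its average activation over those slots. Dropping the positive part in \eqref{lindley} and summing gives
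\[
\sum_c\frac{A^{(c)}(0,t)}{t}\,\bm{y}^{(c)}(t)\le\overline{\bm{\mu}}(t)+\frac{\vQ(t)}{t}.
\]
The averages lie in the compact sets $\conv(\mathcal{T}^{(c)})$ and $\conv(\mathcal{M})$. Passing to a subsequence along which they all converge yields \eqref{flow}.

\emph{(ii) implies (iii).} Take $\bm{y}^{(c)}$ and $\overline{\bm{\mu}}$ as in \eqref{flow}, and put
\[
\bm{Z}(t)=\sum_c\big(A^{(c)}(0,t)-\lambda^{(c)}t\big)\,\bm{y}^{(c)} .
\]
By the SLLN, $\|\bm{Z}(t)\|=o(t)$ w.p.~1. The choices of UMW are also optimal over the convex hulls, so
\begin{align*}
\vQ(t)\cdot\big(\bm{A}(t)-\bm{\mu}(t)\big)
&\le\vQ(t)\cdot\Big(\sum_cA^{(c)}(t)\bm{y}^{(c)}-\overline{\bm{\mu}}\Big)\\
&\le\vQ(t)\cdot\big(\bm{Z}(t+1)-\bm{Z}(t)\big),
\end{align*}
where the second step uses \eqref{flow}. Lemma~\ref{parts}, Theorem~\ref{pthm} and \eqref{support} now give (iii). \qed

\end{document}
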